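# A sharp limit on likelihood scaling in multilevel Markov chain Monte Carlo with thinned observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanmechelen, Lombaert and Samaey adapt multilevel Markov chain Monte Carlo (MCMC) to $N$ high-resolution observations by using fewer of them on coarse levels and dividing the log-likelihood by the number used. We determine how far this division can be undone when the coarse level discards every second observation. We study their clamped beam with an exact forward map. The Young's modulus is a smooth increasing function of a Matérn field of smoothness $\nu$, confined between two positive constants. Results are averaged over the noise and over ground truths from a set of prior probability arbitrarily close to one. If the log-likelihood is multiplied by $T/N$, the critical value is $T=N^{(2\nu+3)/(2\nu+4)}$. For smaller powers of $N$, independent proposals from the coarse posterior are accepted with probability tending to one. For larger powers, up to $T=N$, the acceptance rate of every independent proposal built from the retained data tends to zero. No other prior with the same bounds on the modulus, and no scaling $T\le N$, avoids this collapse at a displacement accuracy polynomially better than $N^{-(\nu+1)/(2\nu+4)}$.

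## 1. Introduction

In many inverse problems, a coefficient field in a partial differential equation (PDE) has to be recovered from noisy measurements of the solution. Sampling the Bayesian posterior by MCMC then costs one PDE solve per step. Multilevel MCMC [9] lowers this cost by proposing samples from a cheaper, coarse posterior. Its efficiency depends on these proposals being accepted with high probability.

With thousands of measurement points, even comparing model output with the data becomes expensive. Vanmechelen, Lombaert and Samaey [17] therefore coarsen the data along with the mesh, most simply by keeping only the observations at coarse nodes. To make the levels comparable, they divide each log-likelihood by its number of observations. Later work [10] retains this scaling. It also acts on the finest level, where $N$ observations receive the total weight of one, so the target no longer sharpens as the resolution grows.

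This paper determines how much weight can be given back. We let the data have total weight $T$, so that $T=1$ is the choice of [17] and $T=N$ gives the exact posterior. For the beam of [17], with a transformed Matérn prior and a modulus bounded above and below, the effect of discarding every second observation is governed by
$$\kappa=\frac{T^{(2\nu+4)/(2\nu+3)}}{N}.$$
The following statements hold for an exact forward map, on average over the noise and over typical ground truths, and up to arbitrarily small losses in the exponents.

- For $\kappa\ll1$, the rejection rate of independent coarse proposals is $\kappa^{1/2}$. For $\kappa\gg1$ and $T$ at most a small multiple of $N$, their acceptance rate is $e^{-\kappa}$. The coarse likelihood of [17], given weight $T$, attains both rates, and no independent proposal built from the retained data does better.
- Above the threshold, a sampler that uses the discarded data only in accept/reject decisions needs at least about $\kappa$ decisions to produce one approximate sample. This includes samplers with state-dependent proposals.
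- Over all priors respecting the bounds on the modulus and all $T\le N$, the best displacement accuracy compatible with a non-vanishing acceptance rate is $N^{-(\nu+1)/(2\nu+4)}$. The exact posterior achieves $N^{-(\nu+1)/(2\nu+3)}$.

For the value $\nu=3/2$ used in [17], the divisor $N$ can thus be lowered to about $N^{1/7}$ and no further. The lower bounds concern discarding observations. They do not apply to local averaging, which [17] also permits.

Section 2 describes the model. Section 3 defines the two-level step and discusses related work. Section 4 contains the theorems and their proofs.

## 2. Model setup

### 2.1. Forward problem

The beam is a rectangle $D\subset\mathbb R^2$, clamped along its vertical sides. Let $\Gamma$ be the union of the horizontal sides. A constant traction $f\ne0$ acts on the middle third of the top side, and the rest of $\Gamma$ is free. A constant body force is allowed. For Young's modulus $a$, the displacement $u$ is the weak solution associated with
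$$B_a(u,w)=\int_D a\,\mathsf Ce(u):e(w),\qquad \mathsf Ce=\lambda_0(\operatorname{tr}e)I+2\mu_0e .$$
Here $e(u)$ is the symmetric gradient, $\mu_0>0$ and $\lambda_0+\mu_0>0$. Solutions and test functions lie in $H^1(D)^2$ and vanish on the clamped sides.

### 2.2. Random field model

Let $\Pi_0$ be the law of a centred Matérn field of smoothness $\nu>0$, and put $s=\nu+1$. Its samples lie in $C^r(\overline D)$ for every $r<\nu$. Its Cameron–Martin space $\mathcal H$ is $H^s(D)$, with an equivalent norm [16].

We set $a=\psi(g)$, where $\psi$ is smooth and $\psi'>0$. Fix $0<a_-<a_+$ such that
$$\mathcal A=\{g\in C(\overline D):a_-\le\psi(g)\le a_+\}$$
has positive probability, and let $\Pi=\Pi_0(\cdot\,|\,\mathcal A)$. For a uniform random field with values in $[a_-,a_+]$ we have $\Pi=\Pi_0$. For Gamma and lognormal fields, the conditioning removes an event of arbitrarily small probability.

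Call $K\subset\mathcal A$ *admissible* if it is closed, convex, bounded in $C^r$ for every $r<\nu$, and has $\Pi(K)>0$. Intersecting $\mathcal A$ with countably many large Hölder balls gives admissible sets of probability arbitrarily close to one. We fix any admissible $K$ and draw the ground truth $g^\dagger$ from $\Pi(\cdot\,|\,K)$. The inference itself does not use $K$.

### 2.3. High-resolution observations

Let $N$ be a multiple of four. Divide each horizontal side into $N/2$ equal intervals, and observe $u$ at their right endpoints $x_i$ with independent $\mathcal N(0,\sigma^2I_2)$ errors. In normalised form the data are
$$y=G(g^\dagger)+N^{-1/2}\eta,\qquad G(g)=\frac{(u(x_i))_{i\le N}}{\sigma\sqrt N},\qquad \eta\sim\mathcal N(0,I_{2N}).$$
The set
$$\mathcal B_\varepsilon=\{g:|G(g)-G(g^\dagger)|\le\varepsilon\}$$
consists of the fields whose root mean square displacement error is at most $\sigma\varepsilon$.

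We pair each odd node with the next even node. For $z\in\mathbb R^{2N}$, let $z_e,z_o\in\mathbb R^N$ be its parts at the even and odd nodes, and put
$$\bar z=(z_e+z_o)/\sqrt2,\qquad \tilde z=(z_e-z_o)/\sqrt2 .$$
Expectations are over $g^\dagger$ and $\eta$. Throughout, $\delta>0$ is arbitrarily small. The constants $c,C$ depend only on the model, $K$ and $\delta$.

## 3. Multilevel MCMC with thinned data

### 3.1. Scaled likelihoods

For a prior $\Pi'$ on $\mathcal A$ and $0<T\le N$, the fine and coarse posteriors are
$$\pi(dg)\propto e^{-\frac T2|y-G(g)|^2}\Pi'(dg),\qquad q_{\rm sel}(dg)\propto e^{-T|y_e-G_e(g)|^2}\Pi'(dg).\tag{3.1}$$
For $T=1$ these are the likelihoods of [17] with the selection operator $W_\ell^S$. Using the exact forward map on both levels isolates the effect of the data.

### 3.2. Proposals and acceptance rates

A *thinned proposal* is any probability measure $q$ that depends measurably on $y_e$ alone. It may use any mesh, prior, weights or scaling. As in the analysis of [9], we consider independent draws from $q$. The stationary Metropolis–Hastings acceptance rate is then
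$$\alpha(\pi,q)=1-d_{\rm TV}(\pi\otimes q,\,q\otimes\pi).$$
Let $A=\int\sqrt{d\pi\,dq}$ be the Hellinger affinity. Taking marginals, and using that the two product measures have affinity $A^2$, gives
$$1-\sqrt{1-A^4}\le\alpha(\pi,q)\le1-d_{\rm TV}(\pi,q).\tag{3.2}$$

A *thinned sampler with $M$ decisions* returns a field $\Phi(y_e,\omega,d_1,\dots,d_M)$. Here $\omega$ is independent randomness, and the $d_i\in\{0,1\}$ are arbitrary measurable functions of $(y,\omega)$. This describes $M$ finest-level steps of multilevel MCMC [9,17] or multilevel delayed acceptance [15], with any step sizes and subchain lengths, provided that the initial state and the coarser levels use only $y_e$. Summing over all strings of decisions shows that the law $Q$ of the output given $y$ satisfies
$$Q\le2^Mq\quad\text{for some thinned proposal }q.\tag{3.3}$$

### 3.3. Comparison with earlier bounds

Johndrow, Pillai and Smith [13] bound the gains of subsampling MCMC by comparing data sets that agree on the retained part, a device we also use. They verify their assumptions for generalised linear models of fixed dimension. Campbell [8] shows that importance-weighted subsamples of size $o(N)$ fail, even after rescaling, for likelihoods with finitely many parameters. In a regular model of fixed dimension, however, halving the data costs only a bounded divergence, and the collapse studied here does not occur. There are also lower bounds for variational approximations in linear Gaussian process regression [6], and upper bounds for linear data reduction in nonlinear models [2].

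The closest mechanism appears in the work of Hopkins et al. [12], who use isoperimetry to bound the sample size of replicable mean estimation. Proposition 4.4(b) is in that spirit. To our knowledge, the threshold in $T$, the exponential bound for arbitrary proposals and the resulting accuracy limit for a nonlinear PDE are new.

## 4. Convergence analysis

Subsection 4.1 shows that $G$ is nearly a dilation on suitable $k$-dimensional slices of the prior. Subsection 4.2 shows that a posterior which locates the truth within such a slice must be sensitive to the noise. Subsection 4.3 combines these facts.

### 4.1. Regularity and stability of the PDE solution

We use two known estimates.

**R1** [11]. There is $p>2$ such that, uniformly over $a_-\le a\le a_+$, the solution of $B_a(w,\cdot)=\ell$ satisfies $\|w\|_{W^{1,p}}\le C\|\ell\|_{(W^{1,p'})^*}$. In particular, $u$ is bounded in $W^{1,p}$ and in $C^\beta$, where $\beta=1-2/p$, uniformly over $\mathcal A$.

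**R2** (Schauder estimate [1]). Let $r>0$ be a non-integer, and let $a\ge a_-$ be bounded in $C^r$ on the unit half-disc $B_1^+$. Consider a weak solution $w$ with constant body force $f_1$ and constant traction $f_2$ on the flat side. Then
$$\|w\|_{C^{1+r}(B^+_{1/2})}\le C\big(\|w\|_{L^2(B_1^+)}+|f_1|+|f_2|\big).$$

#### 4.1.1. Technical lemmas

**Lemma 4.1.** *For all $g\in\mathcal A$, we have $|G(g)|\le C$ and $|\tilde G(g)|\le CN^{-(1+\beta)/2}$.*

*Proof.* The first bound follows from R1, and it implies the second for bounded $N$. For large $N$, erect a square $D_i\subset D$ on the segment joining the $i$th pair of nodes. By Morrey's inequality, the two values of $u$ differ by at most $CN^{-\beta}\|\nabla u\|_{L^p(D_i)}$. The squares are disjoint, so Hölder's inequality bounds the sum of the squared differences by $CN^{-2\beta}N^{1-2/p}=CN^{-\beta}$. ∎

**Lemma 4.2.** *For $n\ge n_0$ and every $N$, the set $K$ has a partition into at most $e^{n/2}$ Borel cells whose images under $G$ have diameter at most $n^{-s+\delta}$.*

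*Proof.* Fix a positive non-integer $r\in(\nu-\delta,\nu)$. Call the four corners and the two ends of the load exceptional. Let $x\in\Gamma$ be at distance $\varrho$ from these points. Applying R2 to $u-u(x)$ on a half-disc of radius $c\varrho$, and using R1, bounds the $C^{1+r}$ seminorm of $u$ near $x$ by $C\varrho^{\beta-1-r}$.

Split $\Gamma$ into intervals that shrink dyadically towards the exceptional points, stopping after $\lceil\log^2m\rceil$ generations. Divide each interval into $m$ equal parts. On each part, a Taylor polynomial approximates $u$ with error at most $C(\varrho/m)^{1+r}\varrho^{\beta-1-r}\le Cm^{-1-r}$. On the innermost intervals a constant achieves the same bound, by R1.

The traces $u|_\Gamma$ are therefore uniformly bounded and lie within $Cm^{-1-r}$, in the maximum norm, of a space of dimension at most $Cm\log^2m$. They can be covered by $\exp(Cm\log^3m)$ balls of radius $Cm^{-1-r}$. Take $m=\lfloor n/\log^4n\rfloor$. ∎

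#### 4.1.2. Two-sided stability

The lower bound below uses test solutions concentrated near boundary points, an idea going back to Kohn and Vogelius [14].

**Proposition 4.3.** *For $k_0\le k\le N$ there is a $k$-dimensional subspace $E_k\subset\mathcal H$ such that all $g,g'\in K$ with $g-g'\in E_k$ satisfy*
$$ck^{-s-1/2}\|g-g'\|_{\mathcal H}-\frac CN\le|G(g)-G(g')|\le Ck^{-s-1/2+\delta}\|g-g'\|_{\mathcal H}.$$

*Proof.* Let $J$ be a closed segment in the interior of the loaded part. Choose coordinates in which $D$ is locally $\{x_2>0\}$, with outer normal $\mathbf n$.

*Step 1: a test solution.* Let $F=(x_1+ix_2+i)^{-1}$ and $\mathbf e_2=(0,1)$. The three fields
$$\nabla\operatorname{Re}F,\qquad\nabla\operatorname{Im}F,\qquad\frac{\lambda_0+3\mu_0}{\lambda_0+\mu_0}(\operatorname{Im}F)\mathbf e_2-x_2\nabla\operatorname{Im}F$$
solve $\operatorname{div}\mathsf Ce(w)=0$ in the upper half-plane. They are $O((1+|x|)^{-1})$, and their gradients are $O((1+|x|)^{-2})$. At the point $(0,1)$, the first two strains span the trace-free symmetric matrices, and the third has non-zero trace. Hence, for a smooth bump $b$ supported sufficiently near $(0,1)$, some linear combination $w$ satisfies
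$$\int b\,e(w)=\operatorname{sym}(f\otimes\mathbf n).\tag{4.1}$$

Let $\chi$ be a smooth cutoff supported in the unit disc and equal to one for $|x|\le1/2$. For $\Lambda\ge4$, put $w^\Lambda=\chi(\cdot/\Lambda)w$. Its gradient and its boundary traction are bounded in $L^2$, uniformly in $\Lambda$, and $\|\operatorname{div}\mathsf Ce(w^\Lambda)\|_{L^2}\le C\Lambda^{-2}$. Integrating along vertical lines gives, for any $v\in H^1(B_\Lambda^+)$,
$$\|v\|^2_{L^2(B_\Lambda^+)}\le2\Lambda\|v(\cdot,0)\|^2_{L^2(-\Lambda,\Lambda)}+2\Lambda^2\|\nabla v\|^2_{L^2(B^+_\Lambda)}.$$
Integration by parts therefore yields, with $C$ independent of $\Lambda$,
$$\Big|\int\mathsf Ce(v):e(w^\Lambda)\Big|\le\frac C\Lambda\|\nabla v\|_{L^2(B_\Lambda^+)}+C\|v(\cdot,0)\|_{L^2(-\Lambda,\Lambda)}.\tag{4.2}$$

*Step 2: the subspace.* Divide $J$ into $k$ equal intervals $J_j$ with midpoints $p_j$, and let $B_j\subset D$ be the half-disc on $J_j$. Put
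$$h=\frac{|J|}{2\Lambda k},\qquad b_j=b\Big(\frac{\cdot-p_j}h\Big),\qquad w_j=w^\Lambda\Big(\frac{\cdot-p_j}h\Big),\qquad E_k=\operatorname{span}(b_j).$$
The supports are disjoint, so $\|\sum\xi_jb_j\|_{H^m}\asymp h^{1-m}|\xi|$ for integers $m\ge0$. Interpolation gives the upper bound for $m=s$. The lower bound follows from $\|\cdot\|_{H^1}\le C\|\cdot\|_{L^2}^{1-1/s}\|\cdot\|_{H^s}^{1/s}$. Thus
$$\Big\|\sum\xi_jb_j\Big\|_{\mathcal H}\asymp h^{-\nu}|\xi|.\tag{4.3}$$

Let $g-g'=\sum\xi_jb_j$, and let $v=u-u'$ be the difference of the displacements. Write $a-a'=\vartheta\cdot(g-g')$, where $\vartheta=\int_0^1\psi'(g'+\tau(g-g'))\,d\tau\ge c$, and put $\Sigma=\vartheta\,\mathsf Ce(u')$. For every test function $z$,
$$B_a(v,z)=-\sum_j\xi_j\int b_j\,\Sigma:e(z).\tag{4.4}$$
Fix $0<r<\min(\nu,1)$. By R2, $\Sigma$ is bounded in $C^r$ near $J$, uniformly over $K$. The boundary condition gives $\Sigma\mathbf n=(\vartheta/a')f$ on $J$.

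*Step 3: lower bound.* Taking $z=v$ in (4.4) and using Korn's inequality gives $\|\nabla v\|_{L^2(D)}\le Ch|\xi|$. By (4.1), for small $h$,
$$\int b_j\,\Sigma:e(w_j)=h\Big(\frac{\vartheta}{a'}(p_j)|f|^2+O(h^r)\Big)\ge ch .$$
Now take $z=w_j$ in (4.4), freeze $a$ at $p_j$, and apply the rescaled form of (4.2):
$$ch|\xi_j|\le C\big(\Lambda^{-1}+(\Lambda h)^r\big)\|\nabla v\|_{L^2(B_j)}+Ch^{-1/2}\|v\|_{L^2(J_j)}.$$
These constants do not depend on $\Lambda$. Take the Euclidean norm over $j$, and fix $\Lambda$ and $k_0$ so large that the first term on the right is absorbed. This gives $\|v\|_{L^2(J)}\ge ch^{3/2}|\xi|$. Since $v$ is uniformly Lipschitz near $J$, we also have $\|v\|_{L^2(J)}\le C|G(g)-G(g')|+C/N$. The lower bound follows from (4.3).

*Step 4: upper bound.* Fix $x\in\Gamma$. Let $\varphi$ be a bounded vector field supported within distance $h$ of $x$, with $\|\varphi\|_{L^1}\le1$. Let $Z$ solve $B_a(Z,z)=\int\varphi\cdot z$.

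Consider a half-disc $B\subset D$ of radius $\varrho$ centred at $p_j$. Let $\zeta$ solve $B_a(\zeta,z)=\int_B(\nabla Z/|\nabla Z|):\nabla z$, with $0/0=0$. By R1 and the energy estimate, $\|\nabla\zeta\|_{L^p}\le C\varrho^{2/p}$ and $\|\zeta\|_{H^1}\le C\varrho$. Comparing $\zeta$ with its averages at scale $\varrho$, and using $H^1\subset L^{2/\delta}$, we obtain
$$\|\nabla Z\|_{L^1(B)}=\int\varphi\cdot\zeta\le\|\zeta\|_\infty\le C\varrho^{1-2/p}\|\nabla\zeta\|_{L^p}+C\varrho^{-\delta}\|\zeta\|_{L^{2/\delta}}\le C\varrho^{1-\delta}.$$
If $|x-p_j|\le Ch$, we use this with $\varrho=2h$. Otherwise we take $\varrho=c|x-p_j|$, so that $Z$ solves the homogeneous problem in $B$. Then R2 and the Sobolev–Poincaré inequality give $|\nabla Z|\le C\varrho^{-2}\|\nabla Z\|_{L^1(B)}$ on the support of $b_j$. In both cases,
$$\int|b_j||\nabla Z|\le Ch^{1-\delta}m_j(x),\qquad m_j(x)=\frac h{h+|x-p_j|}.$$
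Insert $z=Z$ in (4.4) and let $\varphi$ tend to a point mass. This gives $|v(x)|\le Ch^{1-\delta}\sum_jm_j(x)|\xi_j|$. Moreover,
$$\sum_jm_j(x)\le C\log k,\qquad \frac1N\sum_im_j(x_i)\le Ch\log k .$$
By the Cauchy–Schwarz inequality, $|G(g)-G(g')|\le Ch^{3/2-\delta}|\xi|\log k$. Use (4.3) and rename $\delta$. ∎

### 4.2. Sensitivity of an accurate posterior to the noise

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. The proof of the next proposition combines Nelson's hypercontractivity and Gaussian isoperimetry (see [5]) with Wang's Harnack inequality [18] and an inequality of Bobkov, Gentil and Ledoux [4]. The last two are rederived below.

**Proposition 4.4.** *Let $\xi\in\mathbb R^k$ and $Z_1,Z_2\in\mathbb R^N$ be independent standard Gaussian vectors. Let $H:\mathbb R^k\to\mathbb R^N$ be $L$-Lipschitz, and put $X=H(\xi)+(Z_1+Z_2)/\sqrt2$. Let $\lambda^x(dg)=\phi(x,g)\,\Pi'(dg)$ be a probability kernel, and let $q$ be a probability measure depending on $(\xi,Z_1)$. Let $S_g\subset\mathbb R^k$ be jointly measurable sets with $\gamma(S_g)\le e^{-m}$, and put $\mathcal B=\{g:\xi\in S_g\}$. Then:*

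*(a)* $\displaystyle\mathbb E\int_{\mathcal B}\sqrt{d\lambda^X\,dq}\le\exp\Big(-\frac m{2+8L^2}\Big).$

*(b) For $m$ above an absolute constant,*
$$\mathbb E\,d_{\rm TV}(\lambda^X,q)\ge c\min(1,\sqrt m/L)\,\big(\mathbb E\lambda^X(\mathcal B)-2e^{-m/2}\big).$$

*Proof.* (a) Fix $g$ and define
$$U(\xi)=\mathbb E[\phi(X,g)^{3/4}\mid\xi]^{4/3},\qquad V(\xi)=\mathbb E[\phi(X,g)\mid\xi].$$
Nelson's inequality states that conditioning at correlation $1/\sqrt2$ is a contraction from $L^{3/2}$ to $L^2$. Hence
$$\mathbb E\Big[\,\mathbb E\big[\sqrt{\phi(X,g)}\mid\xi,Z_1\big]^2\Bigm|\xi\Big]\le U(\xi).\tag{4.5}$$
Shifting the noise by $H(\xi)-H(\xi')$ and using Hölder's inequality with exponents $4/3$ and $4$ gives
$$U(\xi)\le V(\xi')\,e^{2L^2|\xi-\xi'|^2}\quad\text{for all }\xi,\xi'.$$
Put $\theta=4L^2/(1+4L^2)$. For $\xi'=\theta\xi+(1-\theta)z$, this inequality reads
$$\big(U(\xi)^{1/\theta}e^{-|\xi|^2/2}\big)^\theta\big(e^{-|z|^2/2}\big)^{1-\theta}\le V(\xi')e^{-|\xi'|^2/2}.$$
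The Prékopa–Leindler inequality gives $(\int U^{1/\theta}d\gamma)^\theta\le\int V\,d\gamma$. By Hölder's inequality,
$$\int_{S_g}U\,d\gamma\le e^{-(1-\theta)m}\,\mathbb E\phi(X,g).\tag{4.6}$$
In the left side of (a), first average over $Z_2$, on which $q$ does not depend. Then apply the Cauchy–Schwarz inequality in $(\xi,Z_1,g)$. By (4.5) and (4.6), the square of the left side is at most
$$e^{-(1-\theta)m}\int\mathbb E\phi(X,g)\,\Pi'(dg)=e^{-m/(1+4L^2)}.$$

(b) Obtain $X'$ from $X$ by resampling $Z_2$. The triangle inequality gives
$$4\,\mathbb E\,d_{\rm TV}(\lambda^X,q)\ge\int\mathbb E|\phi(X,g)-\phi(X',g)|\,\Pi'(dg).$$
Put $\rho=\min(1,\sqrt m/L)$. For a Borel set $O\subset\mathbb R^N$, let $P(\xi)=\mathbb P(X\in O\mid\xi)$. By the layer cake formula it suffices to prove
$$\mathbb E|1_O(X)-1_O(X')|\ge c\rho\big(\mathbb E[P1_{S_g}]-2e^{-m/2}\,\mathbb EP\big).\tag{4.7}$$
Given $\xi$, the vectors $X$ and $X'$ have correlation $1/2$. The two indicators therefore have conditional covariance at most $P(1-P)/2$, and the left side of (4.7) is at least $\mathbb E[P(1-P)]$.

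Let $W=\{P\ge1/2\}$. If $\gamma(W)>e^{-m/2}$, then $\mathbb E[P1_{S_g}]\le e^{-m}\le2e^{-m/2}\mathbb EP$, and (4.7) is trivial. Otherwise, let $W'$ be the $1/L$-neighbourhood of $W$. By Gaussian isoperimetry, its measure is at least that of the corresponding neighbourhood of a half-space of measure $\gamma(W)$. Such a half-space lies at distance at least $c\sqrt m$ from the origin, so $\gamma(W'\setminus W)\ge c\rho\,\gamma(W)$.

The function $P$ is $L/\sqrt{2\pi}$-Lipschitz, so $1/10\le P<1/2$ on $W'\setminus W$. Also $P\le2P(1-P)$ outside $W$. Therefore
$$\mathbb EP\le\gamma(W)+2\,\mathbb E[P(1-P)]\le C\rho^{-1}\mathbb E[P(1-P)],$$
which proves (4.7). ∎

### 4.3. Acceptance rate of the multilevel step

#### 4.3.1. Main theorems

All statements refer to the model of Section 2. The first theorem allows any prior for the inference, including one that depends on $N$.

**Theorem 4.5.** *Let $\Pi'$ be any probability measure on $\mathcal A$, let $0<T\le N$, and let $N^{-s/(2s+1)}\le\varepsilon\le1$. The output law $Q$ of every thinned sampler with $M$ decisions satisfies*
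$$\mathbb E[1-d_{\rm TV}(\pi,Q)]\le\mathbb E\pi(\mathcal B_\varepsilon^c)+C\,2^{M/2}\exp\big(-c\,\varepsilon^{-2-2/s+\delta}/N\big).$$
*With $M=0$, the right side bounds $\mathbb E\alpha(\pi,q)$ for every thinned proposal $q$.*

**Theorem 4.6.** *There are $c_0>0$ and $N_0$ such that the following holds for $\Pi'=\Pi$, $N\ge N_0$ and $1\le T\le c_0N$. Put $\kappa=T^{(2s+2)/(2s+1)}/N$.*

*(a) For $\varepsilon=CT^{-s/(2s+1)+\delta}$, we have $\mathbb E\pi(\mathcal B^c_\varepsilon)\le C\exp(-cT^{1/(2s+1)})$.*

*(b) The coarse posterior in (3.1) satisfies*
$$\mathbb E[1-\alpha(\pi,q_{\rm sel})]\le C\kappa^{1/2}T^\delta,\qquad\mathbb E\alpha(\pi,q_{\rm sel})\ge\tfrac12\exp(-C\kappa T^\delta).$$

*(c) Every thinned proposal $q$ satisfies*
$$\mathbb E[1-\alpha(\pi,q)]\ge c\min(1,\kappa^{1/2}T^{-\delta}),\qquad\mathbb E\alpha(\pi,q)\le C\exp(-c\kappa T^{-\delta}).$$

**Corollary 4.7.** *Let $N\to\infty$, and put $\tau_*=\frac{2\nu+3}{2\nu+4}$ and $\varepsilon_*=N^{-(\nu+1)/(2\nu+4)}$.*

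*(i) Suppose that priors on $\mathcal A$ and scalings $T\le N$ give $\mathbb E\pi(\mathcal B_\varepsilon^c)\to0$ for $\varepsilon=\varepsilon_*N^{-\delta}$. Then $\mathbb E\alpha(\pi,q)\to0$ for all thinned proposals.*

*(ii) For $\Pi'=\Pi$ and $T=N^\tau$ with $0\le\tau<\tau_*$, we have $\mathbb E\alpha(\pi,q_{\rm sel})\to1$. If $\tau$ is close enough to $\tau_*$, then also $\mathbb E\pi(\mathcal B^c_\varepsilon)\to0$ for $\varepsilon=\varepsilon_*N^\delta$.*

*(iii) For $\Pi'=\Pi$ and $T=N^\tau$ with $\tau_*<\tau\le1$, thinned samplers with $M\le N^{\tau/\tau_*-1-\delta}$ decisions have $\mathbb E\,d_{\rm TV}(\pi,Q)\to1$. In particular, $\mathbb E\alpha(\pi,q)\to0$ for all thinned proposals.*

#### 4.3.2. Proofs

Since $\delta$ is arbitrary, it is enough to prove the bounds with $O(\delta)$ in the exponents.

*Proof of Theorem 4.5.* We first replace $\pi$ by a measure that depends only on pair averages:
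$$\lambda(dg)\propto e^{-\frac T2|\bar y-\bar G(g)|^2}\Pi'(dg).$$
With $t=T/\sqrt N$, the density $R=d\pi/d\lambda$ equals $e^F/\lambda(e^F)$, where
$$F(g)=t\langle\tilde\eta,\tilde G(g)\rangle-\tfrac T2|\tilde G(g)-\tilde G(g^\dagger)|^2.$$
The vector $\tilde\eta$ is independent of $(g^\dagger,\bar y)$. Conditionally on this pair, Lemma 4.1 shows that $F(g)-\lambda(F)$ is Gaussian, with mean and standard deviation of size at most $C(T/N)N^{-\beta/2}$. Jensen's inequality gives $R\le e^{F-\lambda(F)}$. Using $e^x\le1+x+x^2e^{|x|}$, we find
$$\mathbb E\lambda(R^2)\le1+C(T/N)^2N^{-\beta},\qquad\mathbb E\,d_{\rm TV}(\pi,\lambda)\le C(T/N)N^{-\beta/2}.\tag{4.8}$$

Next let $k=\lfloor(c_1/\varepsilon)^{1/s}\rfloor$ for a small constant $c_1\le1$, so that $k^{2s+1}\le N$. We may assume that $k$ exceeds a large constant, since otherwise the theorem is trivial. Under $\Pi_0$, write $g=g_0+\zeta$, where $\zeta$ is standard Gaussian in $(E_k,\|\cdot\|_{\mathcal H})\cong\mathbb R^k$ and is independent of $g_0$. The slice $K_{g_0}=\{\zeta:g_0+\zeta\in K\}$ is closed and convex.

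For any $z$, the lower bound in Proposition 4.3 shows that $\{\zeta\in K_{g_0}:|G(g_0+\zeta)-z|\le\varepsilon\}$ has diameter at most $\sqrt k/5$, provided $c_1$ is small. A ball of that radius has Gaussian measure at most $(e/25)^{k/2}$. Hence
$$\gamma\{\zeta\in K_{g_0}:|G(g_0+\zeta)-z|\le\varepsilon\}\le e^{-k}.\tag{4.9}$$

Decompose $g^\dagger$ in this way and condition on $g_0$. Except with probability $e^{-k/2}/\Pi_0(K)$, we have $\gamma(K_{g_0})\ge e^{-k/2}$. Caffarelli's theorem [7] states that $\gamma$ conditioned on a convex set is the image of $\gamma$ under a $1$-Lipschitz map. We can therefore write $g^\dagger=g_0+\Psi(\xi)$, with $\xi\sim\gamma$ and a $1$-Lipschitz map $\Psi$ into $K_{g_0}$.

Apply Proposition 4.4 with $X=\sqrt N\bar y$, $Z_1=\eta_e$, $Z_2=\eta_o$ and
$$H(\xi)=\sqrt N\,\bar G(g_0+\Psi(\xi)),\qquad S_g=\{\xi:|G(g_0+\Psi(\xi))-G(g)|\le\varepsilon\}.$$
By (4.9) and the upper bound in Proposition 4.3, we may take
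$$m=k/2,\qquad L=C\sqrt N\,k^{-s-1/2+\delta}\ge1,\qquad\text{so that}\quad m/L^2\ge ck^{2s+2-2\delta}/N.\tag{4.10}$$
Averaging over $g_0$ gives, for every thinned proposal $q$,
$$\mathbb E\int_{\mathcal B_\varepsilon}\sqrt{d\lambda\,dq}\le C\exp(-ck^{2s+2-2\delta}/N).$$
The exceptional $g_0$ are absorbed because $k^{2s+1}\le N$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E\int_{\mathcal B_\varepsilon}\sqrt{d\pi\,dq}\le\Big(\mathbb E\int_{\mathcal B_\varepsilon}\sqrt{d\lambda\,dq}\Big)^{1/2}\big(\mathbb E\lambda(R^2)\big)^{1/4},$$
and the last factor is bounded by (4.8). Finally, (3.3) implies
$$1-d_{\rm TV}(\pi,Q)\le\pi(\mathcal B_\varepsilon^c)+2^{M/2}\int_{\mathcal B_\varepsilon}\sqrt{d\pi\,dq}.$$
The statement about $\alpha$ follows from (3.2). ∎

*Proof of Theorem 4.6.* Write $v(g)=G(g)-G(g^\dagger)$ and $t=T/\sqrt N$, and take $c_0\le1/2$. Apply Lemma 4.2 with $n=\lceil n_0T^{1/(2s+1-2\delta)}\rceil$, and let $\mathcal C$ be the cell containing $g^\dagger$. Then $T|v|^2\le n$ on $\mathcal C$. Since there are at most $e^{n/2}$ cells,
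$$\mathbb P(\Pi(\mathcal C)<e^{-n})\le Ce^{-n/2},\qquad\mathbb E[-\log\Pi(\mathcal C)]\le Cn.\tag{4.11}$$

(a) We use the standard argument for fractional posteriors [3]. The density of $\pi$ with respect to $\Pi$ is proportional to $\ell=\exp(-\frac T2|v|^2+t\langle\eta,v\rangle)$, and $t^2\le T/2$. By Jensen's inequality on $\mathcal C$, a Gaussian tail bound and (4.11), we have $\Pi(\ell)\ge e^{-5n/2}$ except with probability $Ce^{-n/2}$. For $\varepsilon=4\sqrt{n/T}$, we also have $\mathbb E\,\Pi(\ell1_{\mathcal B^c_\varepsilon})\le e^{-T\varepsilon^2/4}=e^{-4n}$. Thus
$$\mathbb E\pi(\mathcal B_\varepsilon^c)\le Ce^{-n/2}.\tag{4.12}$$

(b) Let $\pi_*\propto e^{-T|v|^2/2}\Pi$ be the posterior for noise-free data. Then $\pi\propto e^{F_1}\pi_*$ and $q_{\rm sel}\propto e^{F_2}\pi_*$, where
$$F_1=t\langle\eta,v\rangle,\qquad F_2=2t\langle\eta_e,v_e\rangle-T\langle\bar v,\tilde v\rangle.$$
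Their affinity is $A=\pi_*(e^{(F_1+F_2)/2})/\sqrt{\pi_*(e^{F_1})\pi_*(e^{F_2})}$. Applying Jensen's inequality twice and symmetrising gives
$$-\log A\le\frac12\sum_{j=1}^2\log\iint\cosh\big(F_j(g)-F_j(g')\big)\,\pi_*(dg)\,\pi_*(dg').$$
By Lemma 4.1, $T|\langle\bar v,\tilde v\rangle|\le Ct|v|$. The mean of the integrand over $\eta$ is therefore at most $\exp(C_1t^2(|v(g)|^2+|v(g')|^2))$. Take $c_0\le1/(2C_1)$. Since $\pi_*$ does not depend on $\eta$, concavity yields
$$\mathbb E[-\log A\mid g^\dagger]\le2\log\pi_*\big(e^{C_1t^2|v|^2}\big)\le\frac{4C_1T}N\log\pi_*\big(e^{T|v|^2/2}\big).$$
The last logarithm equals $-\log\Pi(e^{-T|v|^2/2})$, which is at most $n/2-\log\Pi(\mathcal C)$. By (4.11),
$$\mathbb E[-\log A]\le CTn/N\le C\kappa T^{O(\delta)}.$$
By (3.2), $1-\alpha\le2\sqrt{-\log A}$ and $\alpha\ge A^4/2$. Both claims now follow from Jensen's inequality.

(c) First suppose that $T$ exceeds a large constant $T_0$. Then $\varepsilon=4\sqrt{n/T}$ lies in the range of Theorem 4.5, and $\varepsilon^{-2-2/s}/N\ge c\kappa T^{-O(\delta)}$. Since $n\ge\kappa$, that theorem and (4.12) give the second bound.

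For the first bound, apply Proposition 4.4(b) with the choices (4.10), and average over $g_0$:
$$\mathbb E\,d_{\rm TV}(\lambda,q)\ge c\min(1,\kappa^{1/2}T^{-O(\delta)})\big(\mathbb E\lambda(\mathcal B_\varepsilon)-Ce^{-k/4}\big).$$
By (4.8) and (4.12), the last factor is at least $1/2$ when $T_0$ and $N_0$ are large. For small $\delta$ we have $T/N\le\min(1,\kappa^{1/2}T^{-O(\delta)})$. So (4.8) lets us replace $\lambda$ by $\pi$ for $N\ge N_0$, and (3.2) gives the claim.

Now let $T\le T_0$, where the second bound is trivial. Since $|G|\le C$, we have $\pi_*\ge c\,\Pi$ and
$$\frac{d\pi}{d\pi_*}=1+t\langle\eta,G-\pi_*(G)\rangle+O(t^2),$$
with the remainder measured in $L^1(\pi_*)$ and averaged over $\eta$. Resampling $\eta_o$ leaves $q$ unchanged, so the triangle inequality gives
$$\mathbb E\,d_{\rm TV}(\pi,q)\ge ct\,\mathbb E\,\pi_*|G_o-\pi_*(G_o)|-Ct^2.$$
Integrating (4.9) over $g_0$, for a fixed $k$ with $e^{-k}\le\Pi_0(K)/2$, shows that $\Pi|G-z|\ge c$ for all $z$. By Lemma 4.1, the same holds for $G_o$ when $N\ge N_0$. Hence $\mathbb E\,d_{\rm TV}(\pi,q)\ge cN^{-1/2}$, as required. ∎

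*Proof of Corollary 4.7.* Note that $\varepsilon_*^{-2-2/s}=N$, and that $\kappa=N^{\tau/\tau_*-1}$ for $T=N^\tau$. In (i), we may decrease $\delta$ so that $\varepsilon$ lies in the range of Theorem 4.5, and then apply that theorem with a much smaller $\delta$. Part (ii) follows from Theorem 4.6(a) and (b). For $\tau<1$, part (iii) follows from Theorems 4.5 and 4.6(a).

For $\tau=1$ it remains to show that the exact posterior has accuracy $N^{-s/(2s+1)+\delta}$. Let $g^\dagger\sim\Pi$ for the moment. Given $y$, draw $g$ from the exact posterior and, independently, $\hat g$ from the posterior with $T=c_0N$. The pairs $(g,\hat g)$ and $(g^\dagger,\hat g)$ have the same law, so
$$\mathbb P(g\notin\mathcal B_{2\varepsilon})\le2\,\mathbb P(\hat g\notin\mathcal B_\varepsilon).$$
For $\varepsilon=N^{-s/(2s+1)+\delta}$, the right side tends to zero by Theorem 4.6(a), because admissible sets have probability arbitrarily close to one and $c_0$ does not depend on $K$. Conditioning on $g^\dagger\in K$ preserves this limit, and Theorem 4.5 applies. ∎

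**Remark 4.8.** In two dimensions, the mesh term in the rejection bound of [17] is $R_\ell^{-1/2+\delta}$, where $R_\ell$ is the number of elements. On a mesh that resolves the data, this is about $N^{-1}$. At $T=1$, Theorem 4.6 shows that discarding data alone gives a rejection rate of exact order $N^{-1/2}$. There is no contradiction, since the number of observations stays fixed in the limit taken in [17]. In our setting, however, the faster rate cannot hold uniformly in the data resolution.

**Remark 4.9.** The measure $\lambda$ uses only the $N/2$ pair averages of the data and of the model output. By (4.8), its rejection rate as a proposal for $\pi$ tends to zero for all $T\le N$. At this first coarsening step, the obstruction therefore comes from discarding observations and not from the smaller size of the data vector.

## 5. Conclusion

For the clamped beam with bounded modulus, selecting observations at coarse nodes remains effective up to a likelihood weight of about $N^{(2\nu+3)/(2\nu+4)}$, far above the weight one used so far. Beyond that power, no independent proposal built from the selected data keeps a non-vanishing acceptance rate. Changing the prior does not improve the corresponding accuracy $N^{-(\nu+1)/(2\nu+4)}$.

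The upper and lower bounds match up to arbitrarily small powers of $T$. They concern one coarsening step with an exact forward map. Including finite element errors in the upper bounds, and removing the bounds on the modulus for Gamma and lognormal fields, remain open.
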